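# ON THE SMALLEST EIGENVALUE OF THE METROPOLIS ALGORITHM AND THE DISTRIBUTION OF THE ENERGY

Claude

*Autonomous unpublished manuscript*

In this paper we compare the two ends of the spectrum of a Metropolis chain on a finite set, with an arbitrary irreducible reversible proposal matrix, a nonconstant energy $H$ and a temperature $T$. We prove that
$$1+\lambda_{\min}\ \ge\ \max\{\Phi/4,\ 1-7Q^{4/5}\}\,(1-\lambda_2),$$
where the mean difference $\Phi$ and the concentration $Q$ depend only on the equilibrium law of $H/T$. Over all chains with a prescribed law, the factor $\Phi/4$ is best possible up to an absolute constant. The exponent $4/5$ is also best possible: it gives the order of the worst loss for every finitely supported log-concave law on the integers. To the same precision, we determine how much any other reversible acceptance rule can improve the rate of convergence. We also compare the algorithm with the Gibbs sampler for two-valued spins, and we show that $1-\lambda_{\min}$ is a log-convex nonincreasing function of $1/T$.

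*AMS subject classifications.* Primary 60J10; secondary 65C05, 15A42.

*Key words and phrases.* Metropolis algorithm, smallest eigenvalue, Peskun ordering, concentration function, Gibbs sampler.

## 1. Introduction

The Metropolis algorithm samples a Gibbs distribution $\pi$ on a finite set by proposing moves from a matrix $R$ and rejecting some of them [Metropolis, Rosenbluth, Rosenbluth, Teller and Teller (1953)]. The resulting matrix $P$ is reversible, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N=\lambda_{\min}$. Its rate of convergence is governed by $\rho(P)=\max\{\lambda_2,|\lambda_{\min}|\}$.

Among the reversible acceptance rules for a given $R$, that of Metropolis rejects least often, and so it has the smallest $\lambda_2$ [Peskun (1973)]. For the same reason it has the smallest $\lambda_{\min}$. Peskun's theorem therefore does not extend to $\rho(P)$; see Frigessi, Hwang, Sheu and Di Stefano (1993) and Mira (2001). The usual remedies are to pass to the lazy chain $\frac12(I+P)$ or to assume that $R$ is positive semidefinite.

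Ingrassia (1994) studied $P$ itself. He bounded $\lambda_2$ by means of paths and $\lambda_{\min}$ by means of odd cycles, and deduced that, in the presence of an energy barrier, $\lambda_2$ dominates at low temperatures. He also examined chains of Hanlon (1992) in which $\lambda_{\min}$ dominates at high temperatures. This suggests a question: *by how much can $\lambda_{\min}$ dominate?* For general reversible chains the ratio $(1+\lambda_{\min})/(1-\lambda_2)$ can be arbitrarily small.

We show that for Metropolis chains the answer requires no knowledge of the proposals. Let $\nu$ be the law of $H/T$ under $\pi$, let $V,V'$ be independent with law $\nu$, and set
$$\Phi=\mathbb E\big[1-e^{-4|V-V'|}\big],\qquad Q=\sup_{u\in\mathbb R}\ \nu\big([u,u+1)\big).\tag{1}$$
Let $\omega(\nu)$ be the infimum of $(1+\lambda_{\min})/(1-\lambda_2)$ over all finite Metropolis chains with energy law $\nu$; both the state space and the proposals may vary. We prove that
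$$\Phi/4\le\omega(\nu)\le10\,\Phi,\qquad 0<1-\omega(\nu)\le7\,Q^{4/5},$$
and that $1-\omega(\nu)\ge2^{-15}Q^{4/5}$ when $\nu$ is log-concave on the integers.

Thus near periodicity can slow the algorithm by a large factor only if $H/T$ is almost constant with high probability. It costs a factor tending to 1 when no energy window of width $T$ carries appreciable mass. Moreover, $1/\omega(\nu)$ is exactly the supremum of the factors by which another reversible acceptance rule can increase $1-\rho$. This is the form that Peskun's theorem takes for rates of convergence. As far as we know these results are new.

Section 2 fixes the notation, and Section 3 introduces our test functions. Section 4 contains the bounds for the Metropolis algorithm, their sharpness, their consequences for $\rho(P)$ and the mixing time, and the dependence of $\lambda_{\min}$ on $T$. Section 5 treats the Gibbs sampler. In Section 6 we discuss earlier work and give examples. The Appendix transfers the extremal chains to regular graphs.

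## 2. Notation and known results on reversible chains

Let $\Omega$ be a set with $N\ge2$ points, $\mu$ a positive probability on $\Omega$, and $R$ an irreducible transition matrix reversible with respect to $\mu$. Let $H$ be a nonconstant real function on $\Omega$ and let $T>0$. Put $U=H/T$ and $\pi(x)=\mu(x)e^{-U(x)}/Z_T$. The *Metropolis chain* is defined by
$$P(x,y)=R(x,y)\min\{1,e^{U(x)-U(y)}\},\qquad y\ne x,$$
with the remaining mass on the diagonal. These hypotheses hold throughout. Ingrassia (1994) takes $\mu$ uniform and $R$ a random walk on a graph.

The *energy law* $\nu$ is the law of $U$ under $\pi$. Every energy law considered below has finitely many atoms, and at least two.

Let $E$ be the set of pairs of distinct states $\{x,y\}$ with $R(x,y)>0$. We write each edge once, as $e=(e^-,e^+)$ with $H(e^-)\le H(e^+)$, and set
$$\Delta_e=U(e^+)-U(e^-),\qquad c(e)=\pi(e^-)P(e^-,e^+)=\pi(e^+)R(e^+,e^-).$$
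In sums over edges, $f_\pm$ stands for $f(e^\pm)$.

For a reversible transition matrix $M$, put $\gamma_+(M)=1-\lambda_2(M)$ and $\gamma_-(M)=1+\lambda_{\min}(M)$. Then $1-\rho(M)=\min\{\gamma_+(M),\gamma_-(M)\}$. We omit the argument when $M=P$. If $M$ is reversible with respect to $m$ and moves only along $E$, then
$$\gamma_+(M)=\min_f\frac{\sum_e m(e^-)M(e^-,e^+)(f_--f_+)^2}{\operatorname{Var}_m f},\qquad \gamma_-(M)=\min_f\frac{\langle f,(I+M)f\rangle_m}{\|f\|_m^2}.\tag{2}$$

We call $P'$ a *competitor* of $P$ if it is a $\pi$-reversible transition matrix with $P'(x,y)\le R(x,y)$ for $x\ne y$. Then $\pi(e^+)P'(e^+,e^-)\le c(e)$, and (2) gives Peskun's inequality
$$\gamma_+(P')\le\gamma_+(P).\tag{3}$$

Finally, let $t_{\rm mix}(M)$ be the first time at which the total variation distance from equilibrium is at most $1/4$ for every starting state. We shall use once the following result of Peres and Sousi [(2015), Theorem 1.4].

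**PROPOSITION 2.1.** *There is an absolute constant $C_0$ with the following property. For every finite irreducible reversible $P$ there is $t\le C_0\,t_{\rm mix}(\frac12(I+P))$ such that*
$$\max_x\big\|\tfrac12\big(P^t(x,\cdot)+P^{t+1}(x,\cdot)\big)-\pi\big\|_{\rm TV}\le\tfrac14 .$$

## 3. Preliminary results: A choice of test functions

An eigenfunction $f$ for an eigenvalue near $-1$ tends to change sign at each step, so $|f|$ varies slowly. This does not yet give an eigenvalue near $1$, because $|f|$ may be almost constant. We shall multiply $|f|$ by a unit vector that turns with the energy. This creates variance, and the added cost is controlled by the rejections.

Define
$$\mathcal E(g)=\sum_e c(e)(g_--g_+)^2,\qquad \mathcal A(g)=\mathcal E(g)+2\sum_e c(e)\,(e^{\Delta_e}-1)\,g_-^2.\tag{4}$$

**PROPOSITION 3.1.** *There is a real function $g$ with $\|g\|_\pi=1$ and $\mathcal A(g)\le\gamma_-$.*

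PROOF. For every real $f$,
$$\langle f,(I+P)f\rangle_\pi=\sum_e c(e)(f_-+f_+)^2+2\sum_x\pi(x)P(x,x)f(x)^2 .$$
Counting the rejected proposals gives
$$\pi(x)P(x,x)=\pi(x)R(x,x)+\sum_{e:\,e^-=x}c(e)(e^{\Delta_e}-1).$$
Hence $\langle f,(I+P)f\rangle_\pi\ge\mathcal A(|f|)$. Take $g=|f|$, where $f$ is a normalized eigenfunction for $\lambda_{\min}$. □

By a *kernel* we mean a real, even, positive definite function $k$ on $\mathbb R$ with $k(0)=1$. We use only exponential and Gaussian kernels. For a positive probability $m$ on $\Omega$, set
$$\|k\|_m=\max_{\|g\|_m=1}\ \sum_{x,y}m(x)m(y)\,k\big(U(x)-U(y)\big)\,g(x)g(y).$$
The Cauchy–Schwarz inequality gives
$$\|k\|_m\le\Big(\sum_{x,y}m(x)m(y)\,k\big(U(x)-U(y)\big)^2\Big)^{1/2}\le1.\tag{5}$$
Suppose that $k$ is nonnegative and nonincreasing on $[0,\infty)$. Using $2g(x)g(y)\le g(x)^2+g(y)^2$, and dividing the line into unit intervals starting from $U(x)$, we also get
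$$\|k\|_\pi\le\max_x\sum_y\pi(y)\,k\big(U(x)-U(y)\big)\le2Q\sum_{j\ge0}k(j).\tag{6}$$

**PROPOSITION 3.2.** *Let $M$ and $m$ be as in* (2)*, and let $k$ be a kernel. If $g$ is real and $\|g\|_m=1$, then*
$$\sum_e m(e^-)M(e^-,e^+)\Big[(g_--g_+)^2+2\big(1-k(\Delta_e)\big)g_-g_+\Big]\ \ge\ \gamma_+(M)\,\big(1-\|k\|_m\big).$$

PROOF. Choose unit vectors $\psi(x)\in\mathbb R^N$ with $\psi(x)\cdot\psi(y)=k(U(x)-U(y))$, and put $F(x)=g(x)\psi(x)$. The expression in brackets equals $|F(e^-)-F(e^+)|^2$. The variances of the coordinates of $F$ add up to
$$1-\Big|\sum_x m(x)F(x)\Big|^2\ge1-\|k\|_m .$$
Apply (2) to each coordinate and sum. □

The next proposition compares the bracket with the corresponding term of $\mathcal A$.

**PROPOSITION 3.3.** *Let $\Delta\ge0$ and $q=e^{-\Delta}$. For real $g_-,g_+$ put $W=(g_--g_+)^2+2(e^\Delta-1)g_-^2$. Then*
$$(g_--g_+)^2+2(1-q^2)\,g_-g_+\le(1+q)\,W,\tag{7}$$
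*and, for $0<t^2\le\frac12$,*
$$(g_--g_+)^2+2\big(1-e^{-t^2\Delta^2/2}\big)\,g_-g_+\le(1+6t^4)\,W.\tag{8}$$

PROOF. The right side of (7) minus the left side is
$$\frac{2-q^2}{q}\,g_-^2-2(1+q-q^2)\,g_-g_++q\,g_+^2 .$$
This form has positive diagonal coefficients, and its determinant is
$$2-q^2-(1+q-q^2)^2=(1-q)^3(1+q)\ge0 .$$

For (8), put $h=e^\Delta-1$, $b=1-e^{-t^2\Delta^2/2}$ and $\eta=6t^4$. We have $b\le t^2\Delta^2/2$, $h\ge\Delta^2/2$ and $h\ge\Delta^4/24$. Therefore $b\le h/2$ and $b^2\le\eta h$. The right side of (8) minus the left side is at least
$$\eta(g_--g_+)^2+2hg_-^2-2b\,g_-g_+ .$$
This form has positive diagonal coefficients and determinant $2\eta h-2\eta b-b^2\ge\eta h-b^2\ge0$. □

## 4. Results relating to the Metropolis algorithm

### 4.1. Bounds on $\lambda_{\min}$ in terms of $\lambda_2$

**THEOREM 4.1.** *Let $P$ be a Metropolis chain, and let $\Phi$ and $Q$ be given by* (1)*. Then*
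$$1+\lambda_{\min}\ge\frac{\Phi}{4}\,(1-\lambda_2)\tag{9}$$
*and*
$$1+\lambda_{\min}\ge\big(1-7Q^{4/5}\big)(1-\lambda_2).\tag{10}$$

PROOF. Take $g$ from Proposition 3.1, and apply Proposition 3.2 with $M=P$.

First let $k(u)=e^{-2|u|}$. By (5), $\|k\|_\pi\le\sqrt{1-\Phi}\le1-\Phi/2$. Since $1+q\le2$, inequality (7) gives
$$2\gamma_-\ge2\mathcal A(g)\ge\gamma_+\Phi/2,$$
which is (9).

Next let $k(u)=e^{-t^2u^2/2}$ with $t=\frac23Q^{1/5}$, so that $t^2<\frac12$. By (6), $\|k\|_\pi\le Q(2+\sqrt{2\pi}/t)$. Inequality (8) then gives
$$\frac{\gamma_-}{\gamma_+}\ \ge\ \frac{1-\|k\|_\pi}{1+6t^4}\ \ge\ 1-6t^4-2Q-\frac{\sqrt{2\pi}\,Q}{t}.$$
The three subtracted terms are at most $1.2\,Q^{4/5}$, $2\,Q^{4/5}$ and $3.8\,Q^{4/5}$. This proves (10). □

### 4.2. Sharpness of the bounds

Recall that $\omega(\nu)$ is the infimum of $\gamma_-/\gamma_+$ over all Metropolis chains with energy law $\nu$. We first reduce it to a simpler extremal problem.

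A *network* consists of finitely many vertices $i$, with masses $p_i>0$ adding up to 1, levels $U_i\in\mathbb R$, and symmetric conductances $c_{ij}\ge0$ which form a connected graph. Its law is $\sum_ip_i\delta_{U_i}$. Define $\mathcal E$ and $\mathcal A$ by (4), and put
$$a_+=\min_g\frac{\mathcal E(g)}{\operatorname{Var}_pg},\qquad a_-=\min_g\frac{\mathcal A(g)}{\|g\|_p^2}.$$

**PROPOSITION 4.1.** *Given a network with law $\nu$, for every sufficiently small $\varepsilon>0$ there is a Metropolis chain with energy law $\nu$ and $\gamma_\pm=\varepsilon a_\pm$. Moreover, $\omega(\nu)$ is the infimum of $a_-/a_+$ over the networks with law $\nu$.*

PROOF. Take states $(i,\sigma)$ with $\sigma=\pm1$. Set $U(i,\sigma)=U_i$, and let $\mu(i,\sigma)$ be proportional to $p_ie^{U_i}$, so that $\pi(i,\sigma)=p_i/2$. For $j\ne i$ put
$$R\big((i,\sigma),(j,-\sigma)\big)=\varepsilon\,c_{ij}\,e^{(U_j-U_i)^+}/p_i,$$
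and give the remaining probability to the move $(i,\sigma)\to(i,-\sigma)$. The matrix $R$ is reversible with respect to $\mu$ because $c_{ij}e^{\max(U_i,U_j)}$ is symmetric.

The chain $P$ moves from $(i,\sigma)$ to $(j,-\sigma)$, for $j\ne i$, with probability $\varepsilon c_{ij}/p_i$. It holds with probability
$$r_i=\frac{\varepsilon}{p_i}\sum_jc_{ij}\big(e^{(U_j-U_i)^+}-1\big).$$
Put $(Lg)_i=p_i^{-1}\sum_jc_{ij}(g_i-g_j)$. On functions $f(i,\sigma)=g_i$, the operator $I-P$ acts as $\varepsilon L$, with quadratic form $\varepsilon\mathcal E$. On functions $f(i,\sigma)=\sigma g_i$, the operator $I+P$ acts as $\varepsilon L+2r$, with quadratic form $\varepsilon\mathcal A$.

These two subspaces span all functions. Their eigenvalues under $P$ are $1-O(\varepsilon)$ and $-1+O(\varepsilon)$, respectively. Hence $\gamma_\pm=\varepsilon a_\pm$ for small $\varepsilon$.

Conversely, any Metropolis chain defines a network $(\pi,U,c)$. For it $a_+=\gamma_+$, and $a_-\le\gamma_-$ by Proposition 3.1. □

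NOTE 4.1. To *collapse* a proper subset $Z$ of the vertices means to join its points pairwise by a conductance that tends to infinity. This does not change $\mathcal A(g)$ if $g$ vanishes on $Z$. On the other hand, $a_+$ tends to the minimum of $\mathcal E(f)/\operatorname{Var}_pf$ over nonzero $f$ vanishing on $Z$. Indeed, minimizers with mean 0 and variance 1 converge along a subsequence to a function constant on $Z$, and that constant may be subtracted.

**THEOREM 4.2.** *For every energy law $\nu$,*
$$\frac\Phi4\le\omega(\nu)\le10\,\Phi,\qquad\omega(\nu)\le1-\max_u\nu(\{u\}).\tag{11}$$
*The constant $1/4$ cannot be increased: $\omega(\nu)/\Phi\to1/4$ as the diameter of the support of $\nu$ tends to zero.*

PROOF. The lower bound is (9). The other assertions come from three networks. We write $\nu(u)$ for $\nu(\{u\})$.

(i) Take one vertex for each atom, and split the atom at $u$ into two vertices $x$ and $z$, where $x$ has mass $p<\nu(u)$. Join $x$ only to $z$, with conductance 1, and collapse all the vertices other than $x$. The indicator of $x$ gives $a_-\le1/p$, while $a_+\to1/(p(1-p))$. Thus $\omega(\nu)\le1-p$. Letting $p\uparrow\nu(u)$ proves the second part of (11).

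(ii) Take one vertex for each atom, with $c_{ij}=p_ip_j$. Then $a_+=1$, and the constant function gives
$$\omega(\nu)\le\mathcal A(1)=\mathbb E\big[e^{|V-V'|}-1\big].$$
As the diameter tends to zero, both this quantity and $\Phi/4$ are asymptotic to $\mathbb E|V-V'|$. This proves the last assertion.

(iii) It remains to prove $\omega(\nu)\le10\Phi$. By (i) we may assume $\Phi\le1/10$. Put $\phi(v)=1-e^{-4|v|}$, and choose an atom $o$ with $\sum_u\nu(u)\phi(u-o)\le\Phi$. Call another atom $u$ *near* if $|u-o|\le1$, and *far* otherwise.

Take one vertex for each atom, and split off from $o$ a vertex $z$ of small mass $\delta$. Join each near $u$ to $o$, and each far $u$ to $z$, with conductance $\nu(u)$. Join $z$ to $o$ with conductance $m=\delta+\sum_{\rm far}\nu(u)$. For every $f$,
$$\operatorname{Var}_pf\le\sum_ip_i(f_i-f_o)^2\le\sum_{\rm near}\nu(u)(f_u-f_o)^2+2\sum_{\rm far}\nu(u)(f_u-f_z)^2+2m(f_z-f_o)^2 .$$
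The right side is at most $2\mathcal E(f)$, so $a_+\ge1/2$.

Let $g$ equal 1 at $o$ and at the near atoms, and 0 elsewhere. We have $2(e^{|v|}-1)\le4\phi(v)$ for $|v|\le1$, and $1\le2\phi(v)$ for $|v|>1$. Hence $\|g\|_p^2=1-m\ge1-2\Phi-\delta$ and
$$\mathcal A(g)=m+2\sum_{\rm near}\nu(u)\big(e^{|u-o|}-1\big)\le4\Phi+\delta .$$
Letting $\delta\to0$, we obtain $\omega(\nu)\le8\Phi/(1-2\Phi)\le10\Phi$. □

By (11), $\omega(\nu)<1$ for every $\nu$. So no hypothesis on the energy law alone can force $\rho(P)=\lambda_2$.

For a law on the integers, (11) only gives $1-\omega(\nu)\ge Q$. The larger order $Q^{4/5}$ is produced by a ladder whose vertices are alternately heavy and light.

**PROPOSITION 4.2.** *Let $J\ge2$ be an integer. Suppose that $\nu$ has mass at least $J^{-5}$ at each of the points $u+1,\dots,u+J$. Then*
$$\omega(\nu)\le1-2^{-10}J^{-4}.$$

PROOF. In this proof $\pi$ denotes the usual constant. Put
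$$w=\tfrac12J^{-5},\qquad s=\frac1{64J^2},\qquad m=J^{-4}=4096\,s^2 .$$
The network has the following vertices:

- for $1\le j\le J$, a vertex $X_j$ of mass $w$ at level $u+j$;
- for $1\le j<J$, a vertex $Y_j$ of mass $s^2w$ at level $u+j+1$;
- for each atom of $\nu$, a vertex carrying its remaining mass, which is positive.

Let $Z$ be the set of vertices of the last kind. The total mass outside $Z$ is at most $2wJ=m$.

Give conductance $s^2w/2$ to each edge of the path $X_1,Y_1,X_2,\dots,Y_{J-1},X_J$. Join $X_j$ to the vertex of $Z$ at its own level, with the conductance that makes the total conductance at $X_j$ equal to $w$. Finally, collapse $Z$.

At each vertex of the path, the total conductance equals the mass. On functions vanishing on $Z$, in the coordinates $\sqrt{p_i}\,f_i$, the form $\mathcal E$ therefore has matrix $I-\frac s2G$. Here $G$ is the adjacency matrix of a path with $2J-1$ vertices. The eigenvalues are
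$$\ell_n=1-s\cos\frac{n\pi}{2J},\qquad 1\le n\le2J-1 .$$
Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we find
$$\ell_2-\ell_1=2s\,\sin\frac{3\pi}{4J}\,\sin\frac{\pi}{4J}\ge\frac{3s}{2J^2}=96\,s^2.\tag{12}$$

Let $\varphi\ge0$ be the eigenfunction for $\ell_1$ with $\|\varphi\|_p=1$. It satisfies $\sqrt w\,\varphi(X_j)=J^{-1/2}\sin\frac{(2j-1)\pi}{2J}$. These sines add up to $1/\sin(\pi/2J)\ge2J/\pi$, so
$$\sum_ip_i\varphi_i\ \ge\ \frac2\pi\sqrt{wJ}\ =\ \frac{\sqrt2}{\pi}\sqrt m.\tag{13}$$

We first bound $a_-$. Apart from the edges within $Z$, only the edges $X_jY_j$ join different levels. They have $\Delta_e=1$ and lower end $X_j$. Hence
$$a_-\le\mathcal A(\varphi)=\ell_1+(e-1)\,s^2\sum_{j<J}w\,\varphi(X_j)^2\le\ell_1+2s^2.\tag{14}$$

We now bound the limit of $a_+$, using Note 4.1. Let $f$ vanish on $Z$, with $\|f\|_p=1$, and write $f=\alpha\varphi+f'$ with $f'\perp\varphi$.

If $\|f'\|_p\ge1/4$, then (12) gives $\mathcal E(f)\ge\ell_1+6s^2$, while $\operatorname{Var}_pf\le1$.

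If $\|f'\|_p<1/4$, then $|\alpha|\ge\sqrt{15}/4$. By (13) and the Cauchy–Schwarz inequality,
$$\Big|\sum_ip_if_i\Big|\ge\Big(\frac{\sqrt{30}}{4\pi}-\frac14\Big)\sqrt m\ge\frac{\sqrt m}6 .$$
Thus $\operatorname{Var}_pf\le1-m/36$. Since $\mathcal E(f)\ge\ell_1\ge1/2$, we get
$$\frac{\mathcal E(f)}{\operatorname{Var}_pf}\ge\ell_1+\frac m{72}\ge\ell_1+6s^2 .$$

In both cases the ratio is at least $\ell_1+6s^2$, and so is the limit of $a_+$. As $\ell_1+6s^2\le1$, inequality (14) yields
$$\omega(\nu)\le\frac{\ell_1+2s^2}{\ell_1+6s^2}\le1-4s^2=1-2^{-10}J^{-4}.\qquad\square$$

A law on the integers is *log-concave* if its support is an interval and $\nu(j)^2\ge\nu(j-1)\nu(j+1)$ for all $j$. Uniform and binomial laws are examples.

**THEOREM 4.3.** *For every energy law $\nu$ that is log-concave on the integers,*
$$2^{-15}\,Q^{4/5}\le1-\omega(\nu)\le7\,Q^{4/5}.$$

PROOF. The upper bound is (10). Here $Q$ is the largest atom, and we may assume $Q=\nu(0)$. Let $J=\lceil(2/Q)^{1/5}\rceil$. Then $2\le J\le2(2/Q)^{1/5}$ and $J^{-5}\le Q/2$.

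Suppose first that $\nu(J)\ge Q/2$ or $\nu(-J)\ge Q/2$. By unimodality, Proposition 4.2 applies. It gives $1-\omega(\nu)\ge2^{-10}J^{-4}\ge2^{-15}Q^{4/5}$.

Otherwise, log-concavity gives $\nu(j)\le2^{-\lfloor|j|/J\rfloor}Q$ for all $j$. Summing, we get $1\le4JQ\le16\,Q^{4/5}$, so $Q^{1/5}\ge1/2$. Then (11) gives $1-\omega(\nu)\ge Q\ge\frac12Q^{4/5}$. □

NOTE 4.2. Sharpness does not depend on allowing weighted proposals. The Appendix shows that the same ratios are approached with $\mu$ uniform and $R$ the simple random walk on a regular graph, after an arbitrarily small change in the masses of the atoms of $\nu$.

### 4.3. Bounds on $\rho(P)$

**THEOREM 4.4.** *Let $P$ be a Metropolis chain with energy law $\nu$, and let $P'$ be any competitor. Then*
$$1-\rho(P)\ \ge\ \omega(\nu)\,\big(1-\rho(P')\big)\ \ge\ \max\Big\{\frac\Phi4,\ 1-7Q^{4/5}\Big\}\big(1-\rho(P')\big).$$
*For each $\nu$, no constant larger than $\omega(\nu)$ is valid for all such pairs $P,P'$.*

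PROOF. Since $\omega(\nu)\le1$, we have $1-\rho(P)=\min\{\gamma_+,\gamma_-\}\ge\omega(\nu)\gamma_+$. By (3), $\gamma_+\ge\gamma_+(P')\ge1-\rho(P')$. The second inequality is Theorem 4.1.

For the converse, take a network with law $\nu$ and $a_-<a_+$. Let $P$ be the chain of Proposition 4.1, and put $P'=(1-\sqrt\varepsilon)P+\sqrt\varepsilon\,I$. Then $\gamma_-(P')\ge2\sqrt\varepsilon$ and $\gamma_+(P')=(1-\sqrt\varepsilon)\varepsilon a_+$. Hence
$$\frac{1-\rho(P)}{1-\rho(P')}\to\frac{a_-}{a_+}\qquad(\varepsilon\to0),$$
and the limit can be made arbitrarily close to $\omega(\nu)$. □

Mixing time bounds for the lazy chain also pass to $P$.

**COROLLARY 4.1.** *There is an absolute constant $C$ such that every Metropolis chain satisfies*
$$t_{\rm mix}(P)\le\frac C\Phi\ t_{\rm mix}\big(\tfrac12(I+P)\big).$$

PROOF. Let $t_L\ge1$ be the mixing time of the lazy chain, and take $t\le C_0t_L$ from Proposition 2.1. For every $x$ we have $\sum_y(P^t(x,y)-2\pi(y))^+\le1/2$. So the measure $m_x=\min\{P^t(x,\cdot),2\pi\}$ has total mass $|m_x|\ge1/2$ and density at most 2 with respect to $\pi$.

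Contraction in $\ell^2(\pi)$ gives
$$\sum_y\big|m_xP^n(y)-|m_x|\pi(y)\big|\le2\rho(P)^n .$$
Take $n=\lceil3/(1-\rho(P))\rceil$. Any two rows of $P^{t+n}$ then have common mass at least $\frac12-4\rho(P)^n\ge\frac14$. Since $(3/4)^5<1/4$, it follows that $t_{\rm mix}(P)\le5(t+n)$.

The usual eigenvalue bound for the lazy chain reads $(1-\gamma_+/2)^{t_L}\le1/2$, so $1/\gamma_+\le t_L$. By (9), $n\le1+12\,t_L/\Phi$. □

### 4.4. Dependence on the temperature

For a fixed energy function, $\Phi$ tends to zero as $T\to0$, because $\pi$ concentrates on the absolute minima. The next two theorems complement Theorem 4.1 in that range. The first shows that cooling never moves $\lambda_{\min}$ toward $-1$.

Put $w(e)=\mu(e^-)R(e^-,e^+)$ and $z_e=e^{-\Delta_e/2}$. The substitution $v=f\sqrt{\pi/\mu}$ gives $\|v\|_\mu=\|f\|_\pi$ and
$$\langle f,(I-P)f\rangle_\pi=\sum_ew(e)\,(z_ev_--v_+)^2.\tag{15}$$

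**THEOREM 4.5.** *Fix $\mu$, $R$ and $H$, and let $\beta=1/T$. For $1\le n\le N-1$, the product of the $n$ largest eigenvalues of $I-P$ is a log-convex nonincreasing function of $\beta\in[0,\infty)$. In particular, $\lambda_{\min}$ is concave and nondecreasing in $\beta$.*

PROOF. For complex $\zeta$, define $\nabla_\zeta\colon\ell^2(\mu)\to\ell^2(w)$ by
$$(\nabla_\zeta v)(e)=\exp\Big(-\frac\zeta2\big[H(e^+)-H(e^-)\big]\Big)v(e^-)-v(e^+).$$
By (15), the nonzero eigenvalues of $I-P$ are the squares of the nonzero singular values of $\nabla_\beta$. So the product in the statement is $\|\wedge^n\nabla_\beta\|^2$.

For real $\tau$ we have $\nabla_{\beta+i\tau}=D\,\nabla_\beta\,D'$. Here $D'$ multiplies by $e^{i\tau H(x)/2}$ and $D$ multiplies by $e^{-i\tau H(e^+)/2}$, and both are unitary. Thus $\|\wedge^n\nabla_\zeta\|$ depends only on $\operatorname{Re}\zeta$.

The matrix $\wedge^n\nabla_\zeta$ is entire in $\zeta$ and bounded for $\operatorname{Re}\zeta\ge0$. By Hadamard's three lines theorem, $\log\|\wedge^n\nabla_\beta\|$ is convex on $[0,\infty)$. It is bounded above, and hence nonincreasing. The last assertion follows from the case $n=1$. □

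The second theorem determines $1+\lambda_{\min}$ within a factor 2. It also bounds it below in terms of the proposal chain, with no loss from energy barriers.

**THEOREM 4.6.** *Let $\widetilde R(x,y)=R(x,y)e^{-|H(x)-H(y)|/2T}$. Then*
$$1+\lambda_{\min}(\widetilde R)\ \le\ 1+\lambda_{\min}(P)\ \le\ 2\big(1+\lambda_{\min}(\widetilde R)\big),\tag{16}$$
*and*
$$1+\lambda_{\min}(P)\ \ge\ \gamma_+(R)\bigg[1-\Big(\sum_{x,y}\mu(x)\mu(y)\,e^{-|H(x)-H(y)|/T}\Big)^{1/2}\bigg].\tag{17}$$
*In particular, $\rho(P)=\lambda_2$ whenever $1-\lambda_2$ does not exceed the right side of* (17)*.*

PROOF. Direct expansion gives
$$\langle v,(I+\widetilde R)v\rangle_\mu=\sum_ew(e)\big[(1-z_e^2)v_-^2+(z_ev_-+v_+)^2\big]+2\sum_x\mu(x)R(x,x)v(x)^2 .$$
From (15) we obtain
$$\langle f,(I+P)f\rangle_\pi=\langle v,(I+\widetilde R)v\rangle_\mu+\sum_ew(e)(1-z_e^2)v_-^2 .$$
The last sum lies between 0 and $\langle v,(I+\widetilde R)v\rangle_\mu$. This proves (16).

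With $g=|v|$, the bracket in the first display is at least $(g_--g_+)^2+2(1-z_e)g_-g_+$. Apply Proposition 3.2 with $M=R$, $m=\mu$ and $k(u)=e^{-|u|/2}$. Together with (5), this gives (17). □

## 5. Results relating to the Gibbs sampler

The acceptance rule of Barker (1965) gives the competitor
$$B(x,y)=\frac{R(x,y)}{1+e^{U(y)-U(x)}},\qquad y\ne x .$$
Let $\Omega=\{0,1\}^S$, let $\mu$ be uniform, and let $R$ flip a uniformly chosen site. Then $B$ is the Gibbs sampler with random updating of sites. The results below hold for every $R$, and so cover this case for an arbitrary energy function.

The chain $B$ has conductances $c(e)/(1+e^{-\Delta_e})$. Let $\Delta$ be the largest change of $H$ along an edge. By (2),
$$\big(1+e^{-\Delta/T}\big)\gamma_+(B)\le\gamma_+(P)\le2\gamma_+(B).\tag{18}$$
Comparison within a factor 2 is well known; see Łatuszyński and Roberts (2013). Against this particular competitor, the loss in Theorem 4.4 improves from order $Q^{4/5}$ to order $Q$.

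**THEOREM 5.1.** *For every Metropolis chain $P$ and the corresponding Barker chain $B$,*
$$1-\rho(P)\ \ge\ \max\Big\{\frac\Phi2,\ 1-\frac73Q\Big\}\,\big(1-\rho(B)\big).$$

PROOF. Take $g$ from Proposition 3.1 and $k(u)=e^{-2|u|}$. Divide (7) by $1+q$, multiply by $c(e)$ and sum over the edges. Proposition 3.2 with $M=B$ gives
$$\gamma_-(P)\ge\mathcal A(g)\ge\big(1-\|k\|_\pi\big)\gamma_+(B).$$
By (5) and (6), $\|k\|_\pi\le1-\Phi/2$ and $\|k\|_\pi\le2Q/(1-e^{-2})\le\frac73Q$. It remains to observe that $\gamma_+(P)\ge\gamma_+(B)\ge1-\rho(B)$. □

**THEOREM 5.2.** *If $(1-7Q^{4/5})(1+e^{-\Delta/T})>1$, then $\rho(P)<\rho(B)$.*

PROOF. By (10) and (18), $1-\rho(P)\ge(1-7Q^{4/5})\gamma_+(P)>\gamma_+(B)\ge1-\rho(B)$. □

NOTE 5.1. For the Ising model, Frigessi, Hwang, Sheu and Di Stefano (1993) found that the Metropolis rule is the best of the single-site rules they consider at low temperature, and the worst at high temperature. Theorem 5.2 shows, for any energy on $\{0,1\}^S$, that it can lose to the Gibbs sampler only if $Q$ is at least a positive constant depending on $\Delta/T$ alone.

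## 6. Discussion

### 6.1. Earlier bounds on the smallest eigenvalue

The general bounds known to us are of three kinds.

The first uses odd cycles [Diaconis and Stroock (1991), Ingrassia (1994)] or the distance from bipartiteness [Desai and Rao (1994), Trevisan (2012)]. Greenhill (2013) observed in several examples that odd cycles give much better bounds for $\lambda_{\min}$ than those available for $\lambda_2$. These methods need geometric information about the chain, which Theorem 4.1 does not.

The second uses positivity: $P$ is positive semidefinite if $R$ is [Rudolf and Ullrich (2013)]. Kim and Rao (2026), for instance, deal with the negative spectrum by positivity or by laziness. Positivity is unavailable for bipartite proposals such as single spin flips or transpositions. The level set argument behind it can also be made to yield the monotonicity of $\lambda_{\min}$ in Theorem 4.5. Our proof of the full theorem uses the classical device of complex interpolation.

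The third bounds the bottom of the spectrum by the top, as we do, but by means of symmetry. Breuillard, Green, Guralnick and Tao (2015) and Biswas (2019) did this for nonbipartite Cayley graphs, with constants depending on the degree.

The idea that functions of the energy give estimates valid for all proposals is due to Caracciolo, Pelissetto and Sokal (1994). They bounded the autocorrelation time of a Metropolis chain from below by a multiple of the specific heat. Their inequality concerns the top of the spectrum. Here a function of the energy multiplies the modulus of the bottom eigenfunction, and this links the two ends.

### 6.2. Examples and comparisons

EXAMPLE 6.1 (Hanlon's chains). Let $R$ be the random transposition walk on $S_n$, let $H$ be the number of cycles minus 1, and put $\theta=e^{-1/T}$. The function $(-1/\theta)^H$ is an eigenfunction of $P$ with eigenvalue $-\theta$. The graph is bipartite, so the Perron–Frobenius theorem identifies this eigenvalue as $\lambda_{\min}$.

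For $n=3$ we have $\gamma_+(R)=1$, and the energy levels contain $2,3,1$ permutations. For $n=4$ we have $\gamma_+(R)=2/3$, and they contain $6,11,6,1$ permutations. Using $1-\sqrt x\ge(1-x)/2$ in (17), we obtain the following lower bounds on $1+\lambda_{\min}=1-\theta$.

| | Ingrassia (1994) | From (17) |
|---|---|---|
| $S_3$ | $\dfrac{1-\theta}{3(2-\theta)}$ | $\dfrac{(11+2\theta)(1-\theta)}{36}$ |
| $S_4$ | $\dfrac{1-\theta}{6(2-\theta)}$ | $\dfrac{191\,(1-\theta)}{864}$ |

The new bounds are larger at every temperature, and they require no choice of cycles.

EXAMPLE 6.2 (The cube). For single flips on $\{0,1\}^d$ we have $\gamma_+(R)=2/d$. For every $H$ and $T$, (17) gives
$$1+\lambda_{\min}\ \ge\ \frac1{d\,4^d}\sum_{x,y}\big(1-e^{-|H(x)-H(y)|/T}\big).$$
This bound does not depend on how the values of $H$ are arranged on the cube.

EXAMPLE 6.3 (Ising model with arbitrary proposals). Consider a graph with $d$ vertices whose degrees are odd and at most $D$. Let $H(x)=-\sum_{i\sim j}x_ix_j$ on $\{-1,1\}^d$, let $\mu$ be uniform, and fix $D$ and $T<2$.

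Condition on the spins outside an independent set of size at least $d/(D+1)$. Up to a constant, $H/T$ is then a sum of independent two-valued variables. The two values differ by at least $2/T>1$, and each has probability at least $(1+e^{2D/T})^{-1}$.

The Kolmogorov–Rogozin inequality [Rogozin (1961)] bounds the concentration of an independent sum by $C(\sum_i(1-Q_i))^{-1/2}$, where the $Q_i$ are the concentrations of the summands. Hence $Q=O(d^{-1/2})$. By Theorem 4.4, no competitor increases $1-\rho$ by more than a factor $1+O(d^{-2/5})$. This holds uniformly over all irreducible symmetric proposals, local or not.

We have not determined the best constant in (10). For a general energy law, our results place $1-\omega(\nu)$ between the largest atom of $\nu$ and $7Q^{4/5}$; they do not give its order for every such law.

## APPENDIX

We prove the assertion of Note 4.2. Start from a network and the chain of Proposition 4.1. Perturb the masses and the positive conductances so that, for some $\kappa>0$, the numbers $n_i=p_ie^{U_i}/\kappa$ are integers and the numbers $c_{ij}e^{\max(U_i,U_j)}/\kappa$ are rational. This changes $a_-/a_+$ arbitrarily little. For rational $\varepsilon$ the matrix $R$ is then rational. Choose an integer $d\ge4$ such that $dR$ has integer entries.

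Replace each state $x=(i,\sigma)$ by a class of $n_id$ states at level $U_i$. Join the classes $x$ and $y$ by a simple biregular bipartite graph with degrees $dR(x,y)$ and $dR(y,x)$. Such a graph exists: the two edge counts agree by reversibility, and neither degree exceeds the size of the opposite class.

For the classes $x=(i,+)$ and $y=(i,-)$ we make a specific choice. Identify both with $\mathbb Z/n_id\mathbb Z$, and join $v$ in the first to $v+1,\dots,v+b_i$ in the second, where $b_i=dR(x,y)$. For small $\varepsilon$ we have $d/2\le b_i\le d$.

The resulting graph is simple and $d$-regular. Let $\widehat P$ be the Metropolis chain of its simple random walk, with uniform $\mu$. Its energy law is that of the perturbed network. On functions constant on each class, $\widehat P$ acts exactly as $P$.

On the orthogonal complement, write $\widehat P$ as the sum of two parts. The first consists of the moves between $(i,+)$ and $(i,-)$. Its eigenvalues have moduli
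$$\frac1d\,\bigg|\sum_{j=1}^{b_i}\xi^{\,j}\bigg|,\qquad \xi^{n_id}=1,\quad\xi\ne1 .$$
Since $d/2\le b_i\le d$, these are bounded by a constant smaller than 1 that depends only on the $n_i$. The second part is nonnegative and reversible, with row sums $O(\varepsilon)$, and so has norm $O(\varepsilon)$.

The additional eigenvalues thus stay bounded away from $\pm1$ as $\varepsilon\to0$. Consequently, for small $\varepsilon$ the graph is connected and $\gamma_\pm(\widehat P)=\varepsilon a_\pm$. □

## REFERENCES

BARKER, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Austral. J. Phys.* **18** 119–133.

BISWAS, A. (2019). On a Cheeger type inequality in Cayley graphs of finite groups. *European J. Combin.* **81** 298–308.

BREUILLARD, E., GREEN, B., GURALNICK, R. and TAO, T. (2015). Expansion in finite simple groups of Lie type. *J. Eur. Math. Soc.* **17** 1367–1434.

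CARACCIOLO, S., PELISSETTO, A. and SOKAL, A. D. (1994). A general limitation on Monte Carlo algorithms of the Metropolis type. *Phys. Rev. Lett.* **72** 179–182.

DESAI, M. and RAO, V. (1994). A characterization of the smallest eigenvalue of a graph. *J. Graph Theory* **18** 181–194.

DIACONIS, P. and STROOCK, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* **1** 36–61.

FRIGESSI, A., HWANG, C. R., SHEU, S. J. and DI STEFANO, P. (1993). Convergence rates of the Gibbs sampler, the Metropolis algorithm, and other single-site updating dynamics. *J. Roy. Statist. Soc. Ser. B* **55** 205–220.

GREENHILL, C. (2013). Making Markov chains less lazy. arXiv:1203.6668.

HANLON, P. (1992). A Markov chain on the symmetric group and Jack symmetric functions. *Discrete Math.* **99** 123–140.

INGRASSIA, S. (1994). On the rate of convergence of the Metropolis algorithm and Gibbs sampler by geometric bounds. *Ann. Appl. Probab.* **4** 347–389.

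KIM, M. and RAO, V. (2026). Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381.

ŁATUSZYŃSKI, K. and ROBERTS, G. O. (2013). CLTs and asymptotic variance of time-sampled Markov chains. *Methodol. Comput. Appl. Probab.* **15** 237–247.

METROPOLIS, N., ROSENBLUTH, A., ROSENBLUTH, M., TELLER, A. and TELLER, E. (1953). Equation of state calculations by fast computing machines. *J. Chem. Phys.* **21** 1087–1092.

MIRA, A. (2001). Ordering and improving the performance of Monte Carlo Markov chains. *Statist. Sci.* **16** 340–350.

PERES, Y. and SOUSI, P. (2015). Mixing times are hitting times of large sets. *J. Theoret. Probab.* **28** 488–519.

PESKUN, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60** 607–612.

ROGOZIN, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* **6** 94–97.

RUDOLF, D. and ULLRICH, M. (2013). Positivity of hit-and-run and related algorithms. *Electron. Commun. Probab.* **18** no. 49.

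TREVISAN, L. (2012). Max cut and the smallest eigenvalue. *SIAM J. Comput.* **41** 1769–1786.
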